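# Estimating What Is Unique to a Modality: Sample Complexity and Implications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial information decomposition splits what two modalities reveal about a label into redundant, unique, and synergistic parts. These parts are routinely estimated from data, yet the number of samples this requires has remained unknown. We determine it for unique and redundant information, with $k$ values per modality and $d\le k^{1-\gamma}$ labels, for any fixed $\gamma>0$. At any small fixed accuracy, the answer is $\Theta(kd\min\{1,d/\log k\})$. The logarithmic saving available for entropy and mutual information therefore shrinks as labels are added, and vanishes at about $\log k$ labels. We also obtain the dependence on the accuracy $\varepsilon$ on each side of this transition: $\Theta(kd^2/(\varepsilon\log k))$ with few labels and $\Theta(kd/\varepsilon^2)$ with many. The lower bounds hide cosets of a linear code in the posteriors of one modality. The upper bounds use a variational formula and a reduction from Poisson counts to Gaussian deconvolution. Finally, we show that with many labels, testing Blackwell dominance takes as many samples as learning both modality–label distributions.

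## 1 Introduction

A basic question about two sources of data is how much each says about a task that the other does not. Partial information decomposition (Williams & Beer, 2010) formalizes this question. The definition of Bertschinger et al. (2014) is now used to characterize multimodal datasets and select models (Liang et al., 2023), and to analyze neural recordings (Pakman et al., 2021). In these applications the decomposition is estimated from a finite sample, and its sampling bias is a recognized difficulty (Venkatesh et al., 2023; Koçillari et al., 2024).

This paper asks how large the sample must be. For entropy and mutual information, a table with $N$ cells requires only $O(N/\log N)$ samples, fewer than are needed to learn the table (Valiant & Valiant, 2011). Unique information is not a sum over cells. It is an optimum over all joint distributions with two given marginals, so those results do not say whether a similar saving is possible.

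We answer this question with matching lower and upper bounds. We first express unique information as a supremum over convex functions whose curvature is at most that of negative entropy. We then prove two lower bounds, one for *many labels* and one for *few labels*, and give an estimator that matches each. The saving turns out to be a factor of $(\log k)/d$ when this exceeds one, and a constant otherwise. We close with consequences for bias correction, data collection, and the comparison of modalities.

## 2 Related Work and Technical Background

### 2.1 Information decomposition from samples

Let $X_1,X_2\in[k]$ be two modalities and $Y\in[d]$ a label, with $d\ge2$ and joint distribution $p$. Let $P_i$ be the $k\times d$ table $p(x_i,y)$, with rows $P_i^x$. Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm.

**Definition 1** (Unique and redundant information; Bertschinger et al., 2014). Let $\Delta$ be the set of distributions $q$ of $(X_1,X_2,Y)$ with marginals $P_1$ and $P_2$. Then
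$$U_1=\min_{q\in\Delta}I_q(X_1;Y\mid X_2),\qquad R=I(X_1;Y)-U_1,$$
and $U_2$ is defined symmetrically.

We call $P_1$ a *garbling* of $P_2$ if $P_1^x=\sum_zT(x|z)P_2^z$ for some channel $T$. This is Blackwell dominance. It implies $U_1=0$, since $\Delta$ then contains a Markov chain $Y\to X_2\to X_1$.

**Definition 2** (Sample complexity). $n^*(k,d,\varepsilon)$ is the least $n$ for which some possibly randomized estimator, given $n$ independent triples from any $p$, is within $\varepsilon$ of $U_1$ with probability at least $2/3$.

Our lower bounds allow full triples. Our estimators need only two separately labeled samples, one from $P_1$ and one from $P_2$, which is the unimodal data model of Liang et al. (2024).

Work on **computing** the decomposition includes convex duality (Makkeh et al., 2017) and alternating minimization (Banerjee et al., 2018). Work on **estimating** it includes the methods cited above and a continuity bound that implies consistency of the plug-in estimator (Rauh et al., 2019). To our knowledge, no minimax rate was known.

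### 2.2 Estimating information on large alphabets

Entropy on $N$ symbols has sample complexity $\Theta(N/(\varepsilon\log N)+\log^2N/\varepsilon^2)$ (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). A logarithmic saving also holds for $\ell_1$ distance (Jiao et al., 2018), and can be viewed as amplifying the sample (Hao & Orlitsky, 2020). These works rest on polynomial approximation and moment matching. We use the same strategy of two indistinguishable priors, but our functions act on whole rows, and the dependence on the row length $d$ is the main issue.

We borrow three further ideas. The first is that side information improves a log-optimal portfolio by at most the mutual information (Barron & Cover, 1988). The second is that noise hides the coset of a linear code (Wyner, 1975; see also Haramaty et al., 2018). The third is deconvolution with band-limited kernels (Stefanski & Carroll, 1990).

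## 3 Estimating Unique and Redundant Information

Throughout, $c_0$ and $\varepsilon_0$ are small absolute constants, $\gamma\in(0,1)$ is fixed, $k$ is sufficiently large in terms of $\gamma$, and $0<\varepsilon\le\varepsilon_0$. We distinguish two regimes:

- **Few labels:** $d\log(1/\varepsilon)\le c_0\log k$.
- **Many labels:** $70\log k\le d\le k^{1-\gamma}$.

**Theorem 1** (Sample complexity). *With few labels, $n^*=\Theta\big(kd^2/(\varepsilon\log k)\big)$. With many labels, $n^*=\Theta_\gamma(kd/\varepsilon^2)$. Consequently, for fixed $\varepsilon\le\varepsilon_0$, all large $k$, and every $2\le d\le k^{1-\gamma}$,*
$$n^*(k,d,\varepsilon)=\Theta_{\varepsilon,\gamma}\Big(kd\,\min\Big\{1,\frac d{\log k}\Big\}\Big).$$
*The same statements hold for estimating $R$.*

### 3.1 Understanding unique information through duality

For $v\in\mathbb R_+^d$, let $h(v)=\sum_yv_y\log(\|v\|/v_y)$. For a function $V$ on $\mathbb R_+^d$ and a table $P$, let $\Phi_V(P)=\sum_xV(P^x)$. Thus $\Phi_h(P_i)=H(Y\mid X_i)$.

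Call $V$ *admissible* if it is positively homogeneous and convex, and $V+h$ is concave. A *market* is a nonempty compact convex set $B\subset(0,\infty)^d$. It defines
$$V_B(v)=\max_{b\in B}\langle v,\log b\rangle,$$
and we abbreviate $\Phi_{V_B}$ to $\Phi_B$.

**Theorem 2** (Variational formula).
$$U_1=\sup_{V\text{ admissible}}\big[\Phi_V(P_1)-\Phi_V(P_2)\big]=\sup_{B\text{ a market}}\big[\Phi_B(P_1)-\Phi_B(P_2)\big].$$

In words, $U_1$ is the largest advantage in growth rate that an investor who sees $X_1$ can have over one who sees $X_2$. The formula is a form of the Lagrange duality studied by Makkeh et al. (2017). It is also an entropic counterpart of the duality of Bołbotowski & Bouchitté (2024) for functions with bounded Hessian. Appendix A.1 gives the proof.

### 3.2 Lower and upper bounds on sample complexity

**Lower bound with many labels.** We divide half of the labels into blocks of logarithmic length. On each block, the posteriors of $X_2$ are the words of a short linear code. Perturbing the rows of $P_1$ by codewords keeps $P_1$ a garbling of $P_2$. Perturbing them by words from a distant coset creates unique information. The two cases agree on every small set of coordinates, which makes them hard to tell apart.

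**Theorem 3** (Lower bound via codes). *With many labels, distinguishing "$P_1$ is a garbling of $P_2$" from "$U_1\ge3\varepsilon$" requires $\Omega_\gamma(kd/\varepsilon^2)$ triples, even if $P_2$ is known.*

**Lower bound with few labels.** A code of length $d\ll\log k$ is too short to hide on its own. We therefore encode each of its bits as the parity of a point on a fine grid, and detect the parities with an oscillating admissible function.

**Theorem 4** (Lower bound via parities). *With few labels, $n^*=\Omega\big(kd^2/(\varepsilon\log k)\big)$.*

The proofs are in Appendices A.3–A.5.

**Upper bound with any number of labels.** Take $n$ samples from each $P_i$. Scale down the columns of the two empirical tables so that each label has the smaller of its two empirical masses. Let $\widetilde U$ be the unique information of the resulting tables, extending Definition 1 by homogeneity.

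**Theorem 5** (Upper bound via plug-in). *For all $k,d,n$,*
$$\mathbb E|\widetilde U-U_1|\le9\sqrt{kd/n}+6kd/n.$$

*Computational complexity.* Computing $\widetilde U$ takes one convex program with $k^2d$ variables.

**Upper bound with few labels.** A Poisson count can be converted exactly into the modulus of a complex Gaussian observation. Removing most of the Gaussian noise reduces the bias from order $kd/n$ to order $kd/(tn)$, while multiplying the fluctuations by $e^{O(td)}$. We can afford $t$ of order $(\log k)/d$.

**Theorem 6** (Upper bound via deconvolution). *With few labels, $O\big(kd^2/(\varepsilon\log k)\big)$ samples from each $P_i$ suffice.*

*Computational complexity.* This estimator maximizes over a finite family of markets whose size depends only on $d$ and $\varepsilon$. We do not claim polynomial time when these vary. The proofs of both upper bounds are in Appendices A.6 and A.7.

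*Proof of Theorem 1.* Theorems 3–6 give the two regimes. For fixed $\varepsilon$, the remaining values of $d$ are of order $\log k$. There, Theorem 5 gives the upper bound, and Theorem 4 with monotonicity of $n^*$ in $d$ gives the lower bound.

For redundancy, note that $I(X_1;Y)$ equals $U_1$ when $X_2$ is constant, and equals $R$ when $P_2=P_1$. Since $R+U_1=I(X_1;Y)$, an estimator of either quantity yields one of the other with twice the error. Medians of repeated runs restore the confidence. ∎

## 4 Implications towards Bias Correction, Data Collection, and Comparing Modalities

**RQ1: How much can bias correction help?** With many labels, no correction improves the worst-case sample size of the plug-in estimator by more than a constant factor. At fixed accuracy, the sum $R+U_1=I(X_1;Y)$ needs only $O(kd/\log k)$ samples. Splitting this sum into its two parts costs an additional factor of $\Omega(\min\{d,\log k\})$.

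**RQ2: Does jointly labeled data help?** In the settings of Theorem 1, it improves the worst-case sample size by at most a constant factor. The lower bounds allow triples, and the estimators never use them.

**RQ3: Is it easier to test whether a modality has anything unique?** With many labels, it is not.

**Corollary 7** (Testing Blackwell dominance). *With many labels, deciding whether $P_1$ is a garbling of $P_2$ or is $\varepsilon$-far in $\ell_1$ from every garbling takes $\Theta_\gamma(kd/\varepsilon^2)$ samples.*

*Proof.* The distance $\min_T\|P_1-TP_2\|$ is $1$-Lipschitz in each table, and an empirical table has expected $\ell_1$ error at most $\sqrt{kd/n}$. This gives the upper bound. The alternatives constructed for Theorem 3 are $\varepsilon$-far from every garbling (Appendix A.4), which gives the lower bound. ∎

## 5 Conclusion

We determined the sample complexity of unique and redundant information, and found a transition at about $\log k$ labels that mutual information does not have. The results have two **limitations**:

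1. Between the two regimes, the bounds match for each fixed $\varepsilon$, but not in their dependence on $\varepsilon$.
2. For $d>k^{1-\gamma}$, Theorem 5 still holds, but we have no matching lower bound.

**Future work** could address these ranges, efficient estimation with few labels, and more than two modalities.

## Appendix A: Detailed Proofs

The letters $c,C$ denote positive absolute constants that may change between occurrences. "With high probability" means with probability tending to one as $k\to\infty$, uniformly in the other parameters. Raising the confidence to a fixed constant by medians, or using a Poisson sample size, changes sample complexities only by constant factors.

### A.1 The variational formula (Theorem 2)

Write $\bar v=v/\|v\|$ and $\mathrm{KL}(v,w)=\sum_yv_y\log(\bar v_y/\bar w_y)$, with $\mathrm{KL}(0,w)=0$. The following is the argument of Barron & Cover (1988).

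**Lemma 8.** *Let $B$ be a market and $w\ne0$. A point $b\in B$ attains $V_B(w)$ if and only if*
$$\sum_y\bar w_y\,b'_y/b_y\le1\quad\text{for all }b'\in B.\tag{1}$$
*In that case, every $v$ supported within the support of $w$ satisfies*
$$0\le V_B(v)-\langle v,\log b\rangle\le\mathrm{KL}(v,w)\le\sum_y\frac{(v_y-w_y)^2}{w_y}.\tag{2}$$
*Moreover, $V_B$ is admissible.*

*Proof.* Condition (1) is the first-order condition for a concave objective. For $b'\in B$, Jensen's inequality and (1) give
$$\langle v,\log b'-\log b\rangle-\mathrm{KL}(v,w)=\sum_yv_y\log\frac{\bar w_yb'_y}{\bar v_yb_y}\le0.$$
Also $\mathrm{KL}(v,w)\le\sum_y[v_y\log(v_y/w_y)-v_y+w_y]$, and $\log u\le u-1$ completes (2).

The function $V_B$ is continuous, homogeneous, and convex. For positive $w$, (2) says that $V_B(v)+h(v)\le\langle v,\log b-\log\bar w\rangle$, with equality at $v=w$. So $V_B+h$ is concave on the open orthant, and by continuity on its closure. ∎

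*Proof of Theorem 2.* View $q\in\Delta$ as a table with rows indexed by $(x_1,x_2)$. For admissible $V$, the function $V$ is subadditive and $V+h$ is superadditive. Hence
$$\Phi_V(P_1)-\Phi_V(P_2)\le\Phi_V(q)-\Phi_V(P_2)\le\Phi_h(P_2)-\Phi_h(q)=I_q(X_1;Y\mid X_2).$$
Both suprema are therefore at most $U_1$.

Conversely, for $f\in\mathbb R^{k\times d}$, let $B$ be the convex hull of the vectors $e^{f(x,\cdot)}$. Then
$$
\begin{aligned}
\Phi_B(P_1)-\Phi_B(P_2)&\ge\langle P_1,f\rangle-\max_T\sum_{z,y}P_2(z,y)\log\sum_xT(x|z)e^{f(x,y)}\\
&=\min_q\big[I_q(X_1;Y\mid X_2)+\langle P_1-q_{X_1Y},f\rangle\big].
\end{aligned}
$$
Here $q$ ranges over all distributions with $(X_2,Y)$-marginal $P_2$. The equality follows by applying the Gibbs variational principle for each $(z,y)$ and then optimizing $T$.

The last bracket is linear in $f$. It is continuous and convex in $q$, which ranges over a compact convex set. By the minimax theorem, we may exchange $\sup_f$ and $\min_q$. The inner supremum then enforces $q_{X_1Y}=P_1$, so the value is $U_1$. ∎

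By homogeneity, the formula holds for any two nonnegative tables with equal column sums. For such tables, rescaling the coordinates of $B$ does not change $\Phi_B(P_1)-\Phi_B(P_2)$.

### A.2 Reducing to finitely many markets

Let $\delta=\varepsilon/100$ and $L=\log(d/\delta)$. Call a market *regular* if it lies in $[e^{-L},1]^d$. For a regular market, $V_B$ and $\Phi_B$ are $L$-Lipschitz in $\ell_1$.

**Lemma 9.**

*(a) Restricting Theorem 2 to regular markets lowers the supremum by at most $2\delta$.*

*(b) The set $\mathbb R_+^d\setminus\{0\}$ can be partitioned into $M\le(5/\delta)^d$ cells, each with a positive representative $w$ such that $\mathrm{KL}(v,w)\le\delta\|v\|$ throughout the cell.*

*(c) There is a family $\mathcal N$ of regular markets, depending only on $d$ and $\delta$, with $\log|\mathcal N|\le(5/\delta)^{2d}$ and*
$$U_1-6\delta\le\max_{B\in\mathcal N}[\Phi_B(P_1)-\Phi_B(P_2)]\le U_1.$$

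*Proof.* (a) Rescale $B$ so that each coordinate has maximum $1$. The average $b^\circ$ of $d$ points attaining these maxima has all coordinates at least $1/d$. The market $B'=(1-\delta)B+\delta b^\circ\subseteq B$ is regular, and $V_B(v)-2\delta\|v\|\le V_{B'}(v)\le V_B(v)$.

(b) Assign to $v$ the vector with $w_y=\lfloor d\bar v_y/\delta\rfloor+1$. Then $\|w\|\le d/\delta+d$, so $\bar v_y\le(1+\delta)\bar w_y$. The number of positive integer vectors with this norm bound is at most $(e(1+1/\delta))^d\le(5/\delta)^d$.

(c) For a regular market, choose an optimal $b$ at each representative, and record the numbers $\lfloor-\delta^{-1}\log b_y\rfloor$. Keep one market for each record that occurs. By (2) and (b), two markets with the same record satisfy $|V_B(v)-V_{B'}(v)|\le2\delta\|v\|$. Together with (a), this gives the displayed bounds. Finally,
$$\log|\mathcal N|\le Md\log(1+L/\delta)\le Md^2/\delta^2\le(5/\delta)^{2d}.\qquad∎$$

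With few labels and small enough $c_0,\varepsilon_0$, we therefore have
$$M,\ L,\ \log|\mathcal N|,\ 1/\varepsilon\ \le\ k^{1/20},\qquad d\le c_0\log k.\tag{3}$$

### A.3 Two cosets that noise conceals

**Lemma 10.** *For every $D\ge1$, there are a subgroup $\mathcal C_0\subseteq\{\pm1\}^D$ and a coset $\mathcal C_1$ of it with the following properties.*

*(a) $\langle\sigma,\sigma'\rangle\le0.9D$ for all $\sigma\in\mathcal C_0$ and $\sigma'\in\mathcal C_1$. If $D\ge3$, then $|\langle\sigma,\sigma'\rangle|\le0.9D$.*

*(b) If laws $Q_+,Q_-$ are at total variation distance $\vartheta$, then the averages of $\bigotimes_jQ_{\sigma_j}$ over $\sigma\in\mathcal C_0$ and over $\sigma\in\mathcal C_1$ are at total variation distance at most $2^D\vartheta^{D/20}$.*

*Proof.* Take a maximal subspace $A\subseteq\mathbb F_2^D$ whose nonzero words have weight at least $D/20$. By maximality, the open Hamming balls of radius $D/20$ around $A$ cover the cube. Each has at most $2^{0.29D}$ points. So the dual code, written with signs as $\mathcal C_0$, has at most $2^{0.29D}$ words.

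The balls around $\mathcal C_0$ cover at most $2^{0.58D}<2^D$ points. For $D\ge3$, the balls around $\mathcal C_0\cup-\mathcal C_0$ also fail to cover the cube. The coset of an uncovered point satisfies (a).

For (b), write $Q_\pm=\bar Q\pm E$, where $\bar Q$ is a probability law and $\|E\|=\vartheta$. Expand the product. The term with $E$ in the positions $I\subseteq[D]$ has norm $\vartheta^{|I|}$, and its coefficient is the mean of $\prod_{j\in I}\sigma_j$. This mean vanishes on both cosets unless $I\in A$. The terms with $I=\emptyset$ cancel, so only terms with $|I|\ge D/20$ remain. ∎

### A.4 Lower bound via codes (Theorem 3)

**Labels.** Set
$$D=\lfloor(\gamma/2)\log_2k\rfloor,\quad r=\lfloor d/(4D)\rfloor,\quad m=\lfloor d/4\rfloor,\quad K=2\lfloor k/4\rfloor,\quad a=330\varepsilon\le1/4.$$
We use *block labels* $(\ell,j,s)\in[r]\times[D]\times\{\pm1\}$ and *tag labels* $(j,s)\in[m]\times\{\pm1\}$. There are at most $d$ labels in total.

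Choose $\omega_1,\dots,\omega_K\in\{\pm1\}^m$ at pairwise Hamming distance at least $m/4$. Such words exist by Hoeffding's inequality, because $K^2e^{-m/8}<1$. Define the following distributions on labels:

- $\pi_i$ is uniform on the tag labels $(j,\omega_i(j))$, $j\in[m]$.
- $u$ is uniform on all block labels.
- $\rho_{\ell,\sigma}$ is uniform on the block labels $(\ell,j,\sigma_j)$, $j\in[D]$.

**Tables.** Let $\mathcal C=\mathcal C_0\cup-\mathcal C_0$. The table $P_2$ is fixed, with rows
$$\frac{\pi_i+u}{4K}\quad(i\in[K]),\qquad\frac{\rho_{\ell,\sigma}}{2r|\mathcal C|}\quad(\ell\in[r],\ \sigma\in\mathcal C).$$
There are at most $k/2+k^{1-\gamma/2}\le k$ rows, and those of the second kind sum to $u/2$.

Under hypothesis $\iota\in\{0,1\}$, draw $\sigma^{i\ell}$ independently and uniformly from $\mathcal C_\iota$ for $i\le K/2$ and $\ell\in[r]$. Set $\sigma^{i+K/2,\ell}=-\sigma^{i\ell}$. The rows of $P_1$ are
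$$P_1^i=\frac{\pi_i+u}{4K}+\frac a{Kr}\sum_\ell\rho_{\ell,\sigma^{i\ell}}\quad(i\in[K]),\qquad P_1^0=\Big(\frac12-a\Big)u.$$
The perturbations sum to $au$, so the two tables have the same label marginal. Make $X_1$ and $X_2$ independent given $Y$. Since $P_2$ is fixed, triples can be simulated from samples of $P_1$.

**Hypothesis 0 gives a garbling.** For $\ell\in[r]$ and $\sigma\in\mathcal C$, the number of $i\in[K]$ with $\sigma^{i\ell}=\sigma$ is binomial with mean $K/|\mathcal C|\ge\sqrt k/3$. By Chernoff's inequality, with high probability all these counts are at most twice their mean.

Since $a\le1/4$, row $(\ell,\sigma)$ of $P_2$ then has enough mass to send $a/(Kr)$ to each such $i$. Send its remaining mass to $0$, and send each row $i$ of $P_2$ to $i$. This channel produces $P_1$.

**Hypothesis 1 gives unique information.** Let $b^0\equiv1$. For $i\in[K]$, let $b^i$ equal $10$ on the support of $\pi_i$ and $1$ on the other tag labels. On block labels, set
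$$b^i(\ell,j,s)=\frac{1+0.1\,s\,\sigma^{i\ell}_j}{1.09}.$$
Let $B$ be the convex hull of $b^0,\dots,b^K$. We check (1) on these generators.

- The point $b^0$ is optimal for row $(\ell,\sigma)$ of $P_2$, because $\langle\rho_{\ell,\sigma},b^i\rangle\le1$ by Lemma 10(a).
- The point $b^i$ is optimal for row $i$ of $P_2$. Against $b^0$, the sum in (1) is at most $\frac12\big(\frac1{10}+\frac{1.09}{0.9}\big)<1$. Against any other $b^{i'}$, it is at most $\frac12\big(\frac34+\frac1{40}+\frac{1.1}{0.9}\big)<1$.

With $f(x,\cdot)=\log b^x$, it follows that
$$\Phi_B(P_1)\ge\langle P_1,f\rangle=\Phi_B(P_2)+a\log\frac{1.1}{1.09}\ge\Phi_B(P_2)+3\varepsilon.$$
Theorem 2 gives $U_1\ge3\varepsilon$. Moreover, every garbling satisfies $\langle TP_2,f\rangle\le\Phi_B(P_2)$, and $|f|\le\log10<3$. Hence $\|P_1-TP_2\|\ge\varepsilon$, as Corollary 7 requires.

**The hypotheses are indistinguishable.** Take a Poisson number of samples with mean $n$. Each sign $\sigma_j^{i\ell}$ with $i\le K/2$ affects four independent counts, and different signs affect different counts. Flipping it changes each of their means by $na/(KrD)$, and these means are at least $n/(8KrD)$.

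The KL divergence of $\mathrm{Poi}(\lambda')$ from $\mathrm{Poi}(\lambda)$ is at most $(\lambda'-\lambda)^2/\lambda$. By Pinsker's inequality, the two laws of the four counts are at total variation distance $\vartheta$, where
$$\vartheta^2\le16na^2/(KrD).$$
The pairs $(i,\ell)$ with $i\le K/2$ are independent. By Lemma 10(b), the total variation between the hypotheses is at most $Kr\,2^D\vartheta^{D/20}\le k^3\vartheta^{D/20}$. This is at most $1/k$ when $\vartheta\le2^{-320/\gamma}$. Since $KrD\ge ckd$, a successful test needs $n=\Omega_\gamma(kd/\varepsilon^2)$. ∎

### A.5 Lower bound via parities (Theorem 4)

Use the labels $0,1,\dots,D$, where $D=d-1$. Let $\beta=c_1D/\log k\le1$ for a small constant $c_1$. Let $J$ be a large even integer of order $\varepsilon^{-1/2}$, fixed below.

**Encoding one bit.** Let $w(z)$ be the multiple of $(\sin(z/6)/z)^6$ with $\sum_{j\in\mathbb Z}w(j)=2$. It is even and entire, and
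$$|w(x\pm iT)|\le Ce^T(1+x^2)^{-3}\qquad(T\ge0).$$
Suppose $f$ is entire and grows at most quadratically on each horizontal strip. Integrate $\pi wf/\sin(\pi z)$ around rectangles with vertical sides at half-integers, and let their width grow. The residue theorem gives, for $T>0$,
$$\Big|\sum_j(-1)^jw(j)f(j)\Big|\le\frac{Ce^T}{\sinh\pi T}\sum_\pm\int\frac{|f(x\pm iT)|}{(1+x^2)^3}\,dx.\tag{4}$$

Take $f=1$ and $f=z^2$, and let $T\to\infty$. This shows that the restrictions $\mu_+$ and $\mu_-$ of $w$ to the even and odd integers are probability laws with equal second moments. Both have mean zero and a finite fourth moment.

Let $Q_\pm$ be the law of $\mathrm{Poi}(\beta(J+j)^2)$ with $j\sim\mu_\pm$. For $\lambda=\beta(J+x\pm iT)^2$,
$$\sum_{N\ge0}|e^{-\lambda}\lambda^N/N!|=e^{|\lambda|-\operatorname{Re}\lambda}=e^{2\beta T^2}.$$
Apply (4) to each Poisson probability, sum over $N$, and take $T=1/(2\beta)$. This yields
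$$\|Q_+-Q_-\|\le Ce^{(2-\pi)T}\le Ce^{-1/(2\beta)}.\tag{5}$$

**The priors.** Define a law $\nu_\iota$ on rows as follows. Draw $\sigma$ uniformly from $\mathcal C_\iota$, draw $j_y\sim\mu_{\sigma_y}$ independently, and set
$$v_0=\beta DJ^2,\qquad v_y=\beta(J+j_y)^2\quad(y\in[D]).$$
The means $m_y=\mathbb Ev_y\ge\beta$ do not depend on $\iota$. Their sum $m$ has order $\beta DJ^2$, and $\mathbb Ev_y^2\le Cm_y^2$.

Under hypothesis $\iota$, let $\Lambda_1$ have $k$ independent rows from $\nu_\iota$. Independently, let $\Lambda_2$ have $k$ independent rows from $\nu_0$. Obtain $P_i$ by rescaling column $y$ of $\Lambda_i$ to have mass $m_y/m$, filling a zero column arbitrarily. Make $X_1$ and $X_2$ independent given $Y$. For $A_i=\Lambda_i/(km)$, the second-moment bound gives
$$\mathbb E\|P_i-A_i\|\le C/\sqrt k.\tag{6}$$

**The hypotheses are indistinguishable.** Give the observer independent Poisson counts with means $\Lambda_1$ and $\Lambda_2$. By (5) and Lemma 10(b), the total variation between the hypotheses is at most
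$$k\,C^De^{-D/(40\beta)}\le1/k,$$
provided $c_1$ is small enough, since $D\le\log k$.

Given $\Lambda_i$, the counts in column $y$ supply a Poisson number of independent draws from $P_i(\cdot\mid y)$. By Chebyshev's inequality, with high probability every column supplies at least $km_y/2$ draws. Likewise, if we draw $n\le km/4$ labels with probabilities $m_y/m$, then with high probability no label $y$ occurs more than $km_y/2$ times. The observer can thus simulate $n$ triples with high probability. Distinguishing the hypotheses therefore needs more than
$$km/4\ge ckd^2J^2/\log k\tag{7}$$
triples.

**A function that detects the coset.** Start with the squared Euclidean distance to the convex hull of $\mathcal C_0$. It vanishes on $\mathcal C_0$, and is at least $D/100$ on $\mathcal C_1$ by Lemma 10(a). Its gradient is $2$-Lipschitz, and its partial derivatives on $[-1,1]^D$ are at most $4$ in absolute value. Mollify it slightly to obtain a smooth $F$ such that, on $[-1,1]^D$,
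$$\|\nabla^2F\|_{\rm op}\le2,\qquad|\partial_yF|\le5,\qquad|F|\le5D,\qquad\min_{\mathcal C_1}F-\max_{\mathcal C_0}F\ge D/200.$$

Fix a smooth $\chi:\mathbb R_+\to[0,1]$ that equals $1$ on $[0,4]$ and $0$ on $[9,\infty)$. Let $\theta(r)=\cos(\pi\sqrt r)\,\chi(r/J^2)$. Then $|\theta'(r)|\le C\min\{1,r^{-1/2}\}$ and $|\theta''(r)|\le C/r$. By the chain rule, $\Psi(r)=F(\theta(r_1),\dots,\theta(r_D))$ satisfies
$$|\nabla^2\Psi(r)[z,z]|\le C\sum_{y:\,r_y\le9J^2}z_y^2/r_y.$$

Define $\psi(v)=c_2\,s\Psi(r)$, where $s=v_0/(DJ^2)$ and $r_y=v_y/s$. This function is positively homogeneous. Its partial derivatives are bounded by an absolute constant, so it extends to a function on $\mathbb R_+^d$ that is $C$-Lipschitz in $\ell_1$.

For a direction $u$, put $z_y=u_y-r_yu_0/(DJ^2)$. Then
$$|\nabla^2\psi(v)[u,u]|=\frac{c_2}s|\nabla^2\Psi(r)[z,z]|\le Cc_2\sum_{y=0}^D\frac{u_y^2}{v_y}.$$
By homogeneity, the left side does not change when $u$ is replaced by $u-\alpha v$. Also
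$$\min_\alpha\sum_y\frac{(u_y-\alpha v_y)^2}{v_y}=-\nabla^2h(v)[u,u].$$
So for small $c_2$, both functions $V_\pm=(-h\pm\psi)/2$ are convex. Since $V_\pm+h=-V_\mp$, both are admissible. Apply Theorem 2 to $U_1$ with $V_+$ and to $U_2$ with $V_-$, and add:
$$U_1+U_2\ge\Phi_\psi(P_1)-\Phi_\psi(P_2).\tag{8}$$

**Hypothesis 1 gives unique information.** For a row drawn from either prior, $s=\beta$, and $\theta(r_y)=\sigma_y$ whenever $|j_y|\le J$. The expected number of exceptions is at most $CD/J^2$, and each changes $F$ by at most $10$. Once $J$ exceeds an absolute constant, we therefore have
$$\mathbb E\Phi_\psi(A_1)-\mathbb E\Phi_\psi(A_2)\ge\frac{c_2\beta D}{400m}\ge\frac{2c_3}{J^2}$$
for an absolute constant $c_3>0$.

Let $J$ be the largest even integer with $c_3/J^2\ge10\varepsilon$. It is large enough because $\varepsilon\le\varepsilon_0$. Each $\Phi_\psi(A_i)$ has variance at most $C/k$. By (3), (6), and (8), with high probability $U_1+U_2\ge10\varepsilon$.

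**Hypothesis 0 gives almost none.** Let $A_i'$ be the $M\times d$ table obtained by adding the rows of $A_i$ within each cell of Lemma 9(b). For a regular market, (2) shows that on each cell, $V_B(v)$ exceeds a linear function by between $0$ and $\delta\|v\|$. The coefficients of this linear function are at most $L$ in absolute value. Lemma 9(a) then gives
$$U_1\le2\delta+\delta\|A_1\|+L\big(\|A_1'-A_2'\|+\|P_1-A_1\|+\|P_2-A_2\|\big).$$
The tables $A_1'$ and $A_2'$ are independent with the same law, so Cauchy–Schwarz yields
$$\mathbb E\|A_1'-A_2'\|\le\frac1m\sum_y\sum_{\text{cells}}\sqrt{2\,\mathbb E[v_y^2\mathbf 1_{\rm cell}]/k}\le C\sqrt{M/k}.$$
By (3), (6), and Markov's inequality, with high probability $U_1\le\varepsilon/2$. The same holds for $U_2$.

An estimator of $U_1$ also estimates $U_2$ when the modalities are exchanged. At accuracy $\varepsilon$, it therefore distinguishes the hypotheses. Since $J^2$ has order $1/\varepsilon$, (7) proves the theorem. ∎

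### A.6 Upper bound via plug-in (Theorem 5)

Let $n_{iy}$ count label $y$ in sample $i$, and let $\nu_y=\min(n_{1y},n_{2y})/n$. Write $\widetilde P_i$ for the rescaled empirical tables, and $E_i=\widetilde P_i-P_i$.

Given the labels, $\widetilde P_i(x,y)$ has mean $\nu_yP_i(x|y)$ and variance at most $\nu_yP_i(x|y)/n$. Also $\mathbb E\nu_y\le p(y)$ and $\mathbb E(\nu_y-p(y))^2\le2p(y)/n$. Hence
$$\mathbb E\,E_i(x,y)^2\le3P_i(x,y)/n.$$
Put $\kappa_i^2=\sum E_i(x,y)^2/P_i(x,y)$, summing over the support of $P_i$. Then $\mathbb E\kappa_i^2\le3kd/n$ and $\mathbb E\|E_i\|_2^2\le3/n$.

Fix a market $B$, and choose an optimal $b_i(x,\cdot)\in B$ for each true row $P_i^x$. Rescale coordinates so that these $2k$ vectors average to the all-ones vector, which then lies in $B$. This is harmless because both the true pair of tables and the rescaled pair have matching column sums. The normalization and (1) give
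$$\sum_{x,y}b_i(x,y)\le2kd,\qquad\sum_{x,y}\frac{P_i(x,y)}{b_i(x,y)}\le1.$$

Use $\log^2b\le\max(b,1/b)$, and apply Cauchy–Schwarz separately to the entries with $b_i\ge1$ and those with $b_i<1$:
$$|\langle E_i,\log b_i\rangle|\le\sqrt{2kd}\,\|E_i\|_2+\kappa_i.$$
By (2),
$$0\le\Phi_B(\widetilde P_i)-\Phi_B(P_i)-\langle E_i,\log b_i\rangle\le\kappa_i^2.$$
These bounds do not depend on $B$. Theorem 2 therefore gives
$$|\widetilde U-U_1|\le\sum_{i=1}^2\big(\sqrt{2kd}\,\|E_i\|_2+\kappa_i+\kappa_i^2\big).$$
Take expectations and use $2(\sqrt6+\sqrt3)<9$. ∎

### A.7 Upper bound via deconvolution (Theorem 6)

We estimate $\Phi_B(P)$ simultaneously for all $B\in\mathcal N$, for each $P\in\{P_1,P_2\}$. With a Poisson sample size of mean $n$, the counts $N_{xy}$ are independent with means $\lambda_{xy}=nP(x,y)$.

**From Poisson to Gaussian noise.** Given the counts, draw independent $\Gamma_{xy}\sim\mathrm{Gamma}(N_{xy}+1,1)$. By the Poisson mixture representation of the noncentral chi-squared law, $\Gamma_{xy}$ is distributed as $|\sqrt{\lambda_{xy}}+g_{xy}|^2$. Here the $g_{xy}$ are independent standard complex Gaussians, whose characteristic function on $\mathbb C=\mathbb R^2$ is $e^{-|\omega|^2/4}$.

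**The kernel.** Take a real, smooth, radial function on $\mathbb R^2$ with unit $L^2$ norm, supported in the disc of radius $1/2$. Its self-convolution $\varphi$ is supported in the unit disc, and is the characteristic function of a radial Schwartz density.

For $t\ge1$, let $\xi$ have characteristic function $\varphi(\omega/\sqrt t)$. Then $\tau:=\mathbb E|\xi|^2\le C/t$ and $\mathbb E|\xi|^4\le C\tau^2$.

Let $\eta$ be the radial Schwartz function with Fourier transform $\varphi(\omega/\sqrt t)e^{|\omega|^2/4}$. Convolving $\eta$ with the Gaussian density gives the density of $\xi$. This transform is supported on a set of area at most $\pi t$, and its derivatives of order at most four are bounded by $Ct^2e^{t/4}$. Hence $|\eta(\zeta)|\le Ct^3e^{t/4}(1+|\zeta|^2)^{-2}$, and
$$\int(1+|\zeta|)|\eta(\zeta)|\,d\zeta\le e^{Ct}.\tag{9}$$

**The estimator.** For $\alpha\in\mathbb C^d$, let $s(\alpha)=(|\alpha_1|^2,\dots,|\alpha_d|^2)$. Define
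$$F_B(\alpha)=2V_B(s(\alpha))-V_B(s(\alpha)+\tau\mathbf 1),\qquad G_B=F_B*\eta^{\otimes d},\qquad\widehat\Phi_B=\frac1n\sum_xG_B(\sqrt{\Gamma^x}).$$
The function $G_B$ is invariant under rotation of each complex coordinate. So, jointly over $B$, these estimates have the law of $n^{-1}\sum_xG_B(\sqrt{\lambda^x}+g^x)$.

**Bias.** Fix a row $\lambda$, and let $W=s(\sqrt\lambda+\boldsymbol\xi)$, where the coordinates of $\boldsymbol\xi$ are independent copies of $\xi$. By the choice of $\eta$,
$$\mathbb EG_B(\sqrt\lambda+g)=\mathbb E[2V_B(W)-V_B(W+\tau\mathbf 1)].$$
The mean of $W$ is $w=\lambda+\tau\mathbf 1$, and $\operatorname{Var}W_y\le2\lambda_y\tau+C\tau^2\le C\tau w_y$.

Let $b$ be optimal at $w$, and put $\mathcal E(v)=V_B(v)-\langle v,\log b\rangle$. Since $2w-(w+\tau\mathbf 1)=\lambda$, the linear parts cancel:
$$\mathbb EG_B(\sqrt\lambda+g)-V_B(\lambda)=2\,\mathbb E\mathcal E(W)-\mathbb E\mathcal E(W+\tau\mathbf 1)-\mathcal E(\lambda).$$
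By (2) and $w_y\ge\tau$, each term is at most $Cd\tau$ in absolute value. Summing over rows and using homogeneity gives
$$|\mathbb E\widehat\Phi_B-\Phi_B(P)|\le Ckd/(tn).\tag{10}$$

**Fluctuations.** Since $B$ is regular, $\|\nabla F_B(\alpha)\|_2\le6L\|\alpha\|_2$ almost everywhere. Inequality (9) and $1+\|\zeta\|_2\le\prod_y(1+|\zeta_y|)$ then give
$$\|\nabla G_B(\alpha)\|_2\le6Le^{Ctd}(1+\|\alpha\|_2).$$
As a function of all the Gaussians $g$, the estimate $\widehat\Phi_B$ therefore has gradient norm at most
$$6Le^{Ctd}\big(\sqrt k+\sqrt n+\|g\|_2\big)/n.$$

The Maurey–Pisier inequality (Pisier, 1986) states that a smooth function $H$ of a standard Gaussian vector satisfies, for $q\ge2$,
$$\|H-\mathbb EH\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla H\|_2\big\|_{L^q}.$$
Take $q=\max\{2,\log|\mathcal N|\}$. The $L^q$ norm of $\|g\|_2$ is at most $C(\sqrt{kd}+\sqrt q)$, and $|\mathcal N|^{1/q}\le e$. Hence
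$$\mathbb E\max_{B\in\mathcal N}|\widehat\Phi_B-\mathbb E\widehat\Phi_B|\le CLe^{Ctd}\sqrt q\;\frac{\sqrt n+\sqrt{kd}+\sqrt q}n.\tag{11}$$

**Choice of parameters.** Take $t=c_4(\log k)/d$, with $c_4$ small enough that $e^{Ctd}\le k^{1/20}$. Then $t\ge1$ provided $c_0\le c_4$. Take $n=C_1kd/(t\varepsilon)$, with $C_1$ large enough that (10) is at most $\varepsilon/100$ and $n\ge kd/\log k$. By (3), the bound (11) is at most $Ck^{-1/3}\le\varepsilon/100$.

Finally, output
$$\widehat U=\max_{B\in\mathcal N}\big[\widehat\Phi_B(P_1)-\widehat\Phi_B(P_2)\big].$$
Lemma 9(c) gives $\mathbb E|\widehat U-U_1|\le6\delta+4\varepsilon/100=\varepsilon/10$. By Markov's inequality, the error is at most $\varepsilon$ with probability at least $9/10$. The sample size is $n=O(kd^2/(\varepsilon\log k))$. ∎
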